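# How Many Simulations Does a Conditional Two-Sample Test Need?

Claude

*Autonomous unpublished manuscript*

### (Optimal Resampling and the Advantage of Sequential Simulation)

**Abstract.** A conditional model is often available only as a simulator, and is tested by comparing real responses with responses simulated at the same covariates. We determine the cost of doing so. For $k$ covariate values, $a$ response values and separation $\varepsilon$ in total variation, we characterize the pairs (real sample size, number of simulator calls) for which testing is possible. The characterization holds for arbitrary distributions, and is sharp up to constants in the sample size and up to logarithms in the number of calls. It shows that fixing the number of resamples in advance can be quadratically wasteful. For instance, take $k=a$, fixed $\varepsilon$, and the sample size $n$ that would be needed if the model were known. Every non-adaptive resampling scheme then needs about $n^2$ calls, whereas a sequential scheme needs $O(n)$. The optimal test is a conditional maximum mean discrepancy statistic whose kernel is a simulated waiting time. When $n\ge k$ we also determine the cost for every fixed number of rounds of simulation.

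## 1. Introduction

Suppose we observe independent pairs $(Y_1,Z_1),\dots,(Y_n,Z_n)$, and have a simulator which, given any value $z$, returns a fresh draw from a model $P_{X|Z=z}$. The model is correct when

$$\boldsymbol H_0:\ P_{X|Z=z}=P_{Y|Z=z}\quad\text{for } P_Z\text{-almost every } z. \tag{1.1}$$

Chatterjee, Niu and Bhattacharya [5] treat (1.1) as a conditional two-sample problem. They draw a fixed number of responses at every observed covariate and sum a kernel discrepancy over pairs of neighboring observations. Their tests are valid and consistent against fixed alternatives, and in their experiments averaging over more resamples improves the power. This raises a basic question: *how many simulations make up for not knowing the model, and where should they be spent?* It arises in both of the following settings.

**Example 1.1** (Auditing a generative model). Here $Z$ is a prompt, $Y$ is a recorded response, and the model sits behind an interface that returns samples but no probabilities. There are many prompts and many responses, and every call has a price.

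**Example 1.2** (Checking a scientific simulator). Here $Z$ is an experimental condition, $Y$ is a binned measurement, and the likelihood of the simulator is intractable. Experiments and simulator runs are both costly, so one wants to know how they can be traded against each other.

### 1.1. Summary of Results

We answer the question when $Z$ takes $k$ values and the responses take $a$ values, with no assumption on the distributions. Let $r=n/k$, and let $\varepsilon$ be the average total variation distance to be detected.

- We characterize the feasible pairs $(n,m)$, where $m$ counts adaptively chosen simulator calls (Theorem 4.1). Once testing is possible at all, the required $m$ depends on $n$ and $k$ only through $r$, up to logarithms. It has a plateau: $m$ is about $a/\varepsilon^4$ throughout $1\le r\le\sqrt a$.
- The bound is attained by a statistic of the form used in [5], with a new kernel. When two responses coincide, we simulate until that response reappears and weight the coincidence by the waiting time (Section 3). The test controls the Type I error in finite samples.
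- If $n\ge k$ and the calls are made in $R$ batches, the cost is multiplied by $(1\vee a/r^2)^{1/R}$, and this factor is optimal up to logarithms (Theorem 4.2). The resampling schemes of [5] have $R=1$.
- For fixed $\varepsilon$ and $k\le a$, matching the sample size of a test that knows the model takes about $ka$ non-adaptive calls, the size of the whole conditional probability table. It takes only $O(a)$ sequential calls (Corollary 5.1).

### 1.2. Related Work

For $k=1$ our problem is closeness testing with unequal sample sizes. It was solved by Bhattacharya and Valiant [2] and Diakonikolas and Kane [6], following the equal-size case [4]. There is then no choice of where to simulate, so adaptivity plays no role. Levi, Ron and Rubinfeld [14] and [6] test whether the members of a collection of distributions are all equal, with either sampled or queried indices. Our problem compares a sampled collection with a queried one. The sample size $n_*$ in (4.1) appears in [6] for the case where the model is known and does not depend on $z$. Gerber and Polyanskiy [7] study the trade-off between real and simulated data when choosing between two unconditional simulators.

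Other tests of (1.1) use the score function of the model [11], learned generators [10], or a stream of paired observations [19]. The unpaired problem is studied in [13]. To our knowledge, the trade-off between observations and conditional simulations has not been determined before.

Several ingredients are borrowed. Down-weighting frequent symbols with an auxiliary sample is the flattening idea of [6]. Estimating a reciprocal probability by a waiting time is inverse sampling [9,15]. Stopping Monte Carlo tests early goes back at least to [1], and hierarchies in the number of rounds are studied in [3]. Appendix B.3 uses Levin's work investment strategy (see [8]). The lower bounds use paired perturbations [16], masking by heavy symbols [4,6,17], moment matching [17,18], and the splitting of an adaptive experiment into independent components (see, for example, [12]).

## 2. Conditional Testing with a Simulator

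Let $Z$ have law $\pi$ on $[k]=\{1,\dots,k\}$. Write $p_z=P_{X|Z=z}$ and $q_z=P_{Y|Z=z}$, both distributions on $[a]$ with $a\ge2$. All of these are unknown. Set

$$\varepsilon_z=\tfrac12\|p_z-q_z\|_1,\qquad \Delta=\sum_{z}\pi_z\varepsilon_z .$$

Thus $\Delta$ is the total variation distance between $P_{XZ}$ and $P_{YZ}$. We test

$$\boldsymbol H_0:\Delta=0\qquad\text{versus}\qquad \boldsymbol H_1:\Delta\ge\varepsilon. \tag{2.1}$$

Throughout, $0<\varepsilon\le 1/256$, and $\alpha\in(0,1/2)$ is fixed.

**Definition 2.1.** A *call* at $z$ returns an independent draw from $p_z$. An *$(n,m)$-test* is a possibly randomized procedure that sees $n$ observations, makes at most $m$ calls, and has both error probabilities at most $\alpha$ in (2.1), uniformly over $\pi,p,q$. Each call may depend on everything seen so far. The test has *$R$ rounds* if its calls form $R$ batches, each chosen from the real data and the outcomes of earlier batches.

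The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\alpha$, and on $R$ when it appears.

## 3. A Waiting-Time Kernel

A *block* is a set of $s\ge2$ observations with a common covariate $z$. Given a block and an integer cap $1\le F\le a$, we proceed as follows.

1. For each observation $u$ in the block, call the simulator at $z$ to get $X_u$. Put $\boldsymbol W_u=(X_u,Y_u)$.
2. Let $\xi_1,\dots,\xi_F$ be further independent draws from $p_z$, which we call the *probe*. Define
$$T(y)=F\wedge\min\{t:\xi_t=y\},\qquad \mathsf K(x,y)=\frac{T(y)}{F}\,\mathbf 1\{x=y\}.$$
3. Compute $\sum_{u\ne v}\mathsf H(\boldsymbol W_u,\boldsymbol W_v)$ over the block, where, as in [5],
$$\mathsf H(\boldsymbol W_u,\boldsymbol W_v)=\mathsf K(X_u,X_v)+\mathsf K(Y_u,Y_v)-\mathsf K(X_u,Y_v)-\mathsf K(X_v,Y_u).$$

Step 3 uses $T(y)$ only for symbols $y$ that occur in two different pairs. We therefore generate the probe one draw at a time and stop once these values are known. The number of draws made is the *probe length*. When real data are plentiful, we also allow the probe to consist of $F$ unused real responses at $z$.

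**Proposition 3.1.** *Condition on the covariates. Consider blocks with sizes $s_i$, caps $F_i$ and distances $\varepsilon_i$, in which no observation is used twice. Let $S$ be the sum of their statistics, and let $V\ge1\vee\sum_i s_i^2/F_i$.*

1. *Under $\boldsymbol H_0$, $\mathbb ES^2\le C_0V$ for an absolute constant $C_0$, and the expected probe length in block $i$ is at most $2s_i^2$.*
2. *For every $\beta\in(0,1)$ there is $C_\beta$ such that, for all $\tau\ge1$,*
$$\sum_i s_i^2\varepsilon_i^2\ge C_\beta\,a\,\tau\sqrt V\quad\Longrightarrow\quad \mathbb P(S>\tau\sqrt V)\ge1-\beta .$$

The proof is in Appendix A. Raising the cap lowers the noise $V$, yet the bound on the probe length does not involve the cap. The reason is that a coincidence at $y$ has probability $p_z(y)^2$ and costs about $1/p_z(y)$ calls, and the products of these numbers sum to one.

**Remark 3.2.** Under $\boldsymbol H_0$, exchanging $X_u$ and $Y_u$ in any set of pairs preserves the law of the data and the set of required values $T(y)$. Hence $S$ can also be calibrated exactly by random exchanges, with no further calls.

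## 4. The Optimal Number of Simulations

With $r=n/k$, define

$$n_*=\frac{\sqrt{ka}}{\varepsilon^2}+\frac{k^{2/3}a^{1/3}}{\varepsilon^{4/3}},\qquad 
m_*=\frac a{\varepsilon^4}\Big(\frac1{r^2}+\frac1r+\frac a{a+r^2}\Big)+\frac{a}{\varepsilon^2\sqrt{r\wedge a}} . \tag{4.1}$$

**Theorem 4.1.** *The following hold for all $k\ge1$, $a\ge2$ and $0<\varepsilon\le1/256$.*

1. *If $n\ge Cn_*$, there is an $(n,m)$-test with $m\le Cm_*$.*
2. *Every $(n,m)$-test satisfies $n\ge cn_*$ and $m\ge c\,m_*/\log^C(ka/\varepsilon)$. The bound on $n$ holds even if all the $p_z$ are known.*

The quantity $m_*$ has four regimes.

| Observations per covariate value | Order of $m_*$ |
|---|---|
| $r\le1$ | $a/(r^2\varepsilon^4)$ |
| $1\le r\le\sqrt a$ | $a/\varepsilon^4$ |
| $\sqrt a\le r\le a$ | $a^2/(r^2\varepsilon^4)+a/(\sqrt r\,\varepsilon^2)$ |
| $r\ge a$ | $a/(r\varepsilon^4)+\sqrt a/\varepsilon^2$ |

Part 1 is proved in Appendix B, by applying Proposition 3.1 to randomly chosen blocks. Part 2 is proved in Appendix C. The difficulty there is that a test can pool real data across covariates and then steer its calls toward the most informative ones. We match moments so that the real data alone reveal almost nothing. We then place masking symbols at every probability scale, so that each informative coincidence has to be paid for with a long wait.

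The next result shows that sequential simulation is essential.

**Theorem 4.2.** *Fix $R\ge1$, suppose $n\ge k$, and put*
$$m_{*,R}=m_*\,(1\vee a/r^2)^{1/R}.$$
*If $n\ge Cn_*$, there is an $(n,m)$-test with $R$ rounds and $m\le Cm_{*,R}$. Conversely, every $(n,m)$-test with $R$ rounds has $m\ge c\,m_{*,R}/\log^C(ka/\varepsilon)$.*

The upper bound is proved in Appendix B and the lower bound in Appendix C.6. We do not determine the logarithmic factors in either theorem. For $n<k$, Appendix B gives the $R$-round upper bound $Cm_*a^{1/R}$, but we do not prove a matching lower bound.

## 5. Applications

### 5.1. Matching a Test That Knows the Model

By Theorem 4.1, $n_*$ is the order of the sample size needed when the model is known. The following gives the cost of reaching it by simulation.

**Corollary 5.1.** *Let $n=\lceil Cn_*\rceil$, with $C$ any sufficiently large constant. Up to logarithmic factors, the least number of calls is*
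$$n_*+\min\{ka,\ a/\varepsilon^4\}.$$
*If $k\le a/\varepsilon^4$, the least number for a one-round test is $n_*+ka$, again up to logarithmic factors.*

*Proof.* If $k\ge a/\varepsilon^4$, then $r\lesssim1$ and $m_*\asymp ak^2/(n^2\varepsilon^4)\asymp n_*\ge a/\varepsilon^4$. Otherwise $r^2\asymp a/(k\varepsilon^4)$ and $n\ge k$. The first summand of $m_*$ then has order $n_*+\min\{ka,a/\varepsilon^4\}$, and the second is $O(n_*+\sqrt{an_*})$. The one-round factor has order $1\vee k\varepsilon^4$. ∎

### 5.2. A Fixed Number of Resamples

The finite-sample and derandomized tests of [5] draw about $M$ responses per observation, so they have one round and $m\asymp nM$. Take $k=a$, $\varepsilon$ fixed and $n\asymp n_*\asymp a$. By Theorem 4.2, any such scheme needs $M\ge cn/\log^Cn$, whatever kernel, graph or statistic it uses. The waiting-time test uses a bounded number of calls per observation.

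### 5.3. Other Sample Spaces

The upper bounds hold on any countable response space, provided each $p_z$ gives mass at least $1-\varepsilon/2$ to some unknown set of $a$ symbols. Indeed, the alphabet size enters only through (A.1) below. Restricting the sum there to these sets replaces $\varepsilon$ by $\varepsilon/4$.

For continuous covariates, the upper bounds apply to the cell-averaged conditional laws on any partition into $k$ cells, provided one can draw $Z$ from a prescribed cell. This is the case when $Z$ comes from a known prior.

## Appendix A. Proof of Proposition 3.1

Consider one block and drop its index. The statistic is symmetric in the roles of $p$ and $q$, so we may assume that the probe comes from $p$. Put

$$\delta=p-q,\qquad \omega_y=T(y)/F,\qquad w_y=\frac1{1+Fp_y},\qquad D=\sum_yw_y\delta_y^2 .$$

By the Cauchy–Schwarz inequality,

$$D\ge\frac{\|\delta\|_1^2}{a+F}\ge\frac{2\varepsilon_z^2}a. \tag{A.1}$$

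Since $T(y)$ is a truncated geometric variable, for $\kappa\in(0,1)$ we have

$$\mathbb E\omega_y^2\le 1\wedge\frac2{(Fp_y)^2}\le8w_y^2,\qquad \mathbb P(\omega_y<\kappa w_y)\le\kappa w_yFp_y\le\kappa. \tag{A.2}$$

Given the full probe, the block statistic has mean $s(s-1)\sum_y\omega_y\delta_y^2$. By the variance formula for U-statistics, its conditional variance is at most

$$8s^2\sum_y\omega_y^2(p_y+q_y)^2+4s^3\sum_y\omega_y^2\delta_y^2(p_y+q_y).$$

Now $p_y+q_y\le2p_y+|\delta_y|$, $w_y\le1$ and $w_yp_y\le1/F$. Therefore

$$\sum w_y^2p_y^2\le\frac1F,\quad \sum w_y^2\delta_y^2\le D,\quad \sum w_y^2\delta_y^2p_y\le\frac DF,\quad \sum w_y^2|\delta_y|^3\le D^{3/2}.$$

Let $\mu=\sum_is_i^2D_i$. Summing over blocks, and using (A.2), $V\ge1$ and $s_i/F_i\le\sqrt V$, gives

$$\mathbb E\,\mathrm{Var}(S\mid\text{probes})\le C_0\big(V+\mu\sqrt V+\mu^{3/2}\big). \tag{A.3}$$

Under $\boldsymbol H_0$, both $\mu$ and the conditional mean vanish, which gives $\mathbb ES^2\le C_0V$. The probe length is at most the sum of $T(y)$ over all coincidences between responses in different pairs. There are at most $2s^2$ possible coincidences, and each contributes at most $\sum_yp_y^2/p_y=1$ in expectation. This proves part 1.

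For part 2, apply (A.2) and Markov's inequality. With probability at least $1-2\kappa$, the terms with $\omega_y<\kappa w_y$ make up at most half of $\mu$. In that case $\mathbb E[S\mid\text{probes}]\ge\kappa\mu/4$. By (A.3),

$$\mathbb P(S\le\kappa\mu/8)\le2\kappa+\frac{64C_0(V+\mu\sqrt V+\mu^{3/2})}{\kappa^2\mu^2}.$$

By (A.1), $\mu\ge2C_\beta\tau\sqrt V$. Take $\kappa=\beta/4$ and then $C_\beta$ large. ∎

## Appendix B. Proofs of the Upper Bounds in Theorems 4.1 and 4.2

We first choose a large constant $C_1$, and then the constant in $n\ge Cn_*$. "With high probability" means that these choices make the failure probability an arbitrarily small fraction of $\alpha$. The constants in the power calculations do not depend on $C_1$.

### B.1. Forming the Blocks

Let $b=2\vee\lceil r\rceil$. Split the observations at each covariate value into groups of size $b$ and at most one smaller group, and discard singletons. At most $B=2(k\wedge n)$ groups remain. Add empty groups, which the test ignores, to make exactly $B$. Let $N_i$ be their sizes.

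**Lemma B.1.** *Under $\boldsymbol H_1$, with high probability $\sum_iN_i^2\varepsilon_i^2\ge cn^2\varepsilon^2/k$.*

*Proof.* Let $\lambda_z=n\pi_z/2$, omitting values with $\pi_z=0$. Except with probability $e^{-cn}$, the covariate counts dominate independent variables $N'_z\sim\mathrm{Poi}(\lambda_z)$ under the usual coupling. Define

$$I_z=\mathbf 1\{N'_z\ge2\vee(\lambda_z/2)\},\qquad \beta_z=\mathbb EI_z,\qquad x_z=\lambda_z(\lambda_z\wedge b)\varepsilon_z^2 .$$

Poisson tail bounds give $\beta_z\ge c(1\wedge\lambda_z^2)$ and $\lambda_z^2(1-\beta_z)/\beta_z\le C$.

A covariate value observed $N\ge2$ times contributes at least $N(N\wedge b)\varepsilon_z^2/2$ to the sum in the lemma. Hence that sum is at least $c\sum_zx_zI_z/\beta_z$. The variable $\sum_zx_zI_z/\beta_z$ has mean $\sum x_z$ and variance at most $C\sum x_z$. By the Cauchy–Schwarz inequality,

$$\sum_zx_z\ge\frac{(\sum_z\lambda_z\varepsilon_z)^2}{\sum_z(1+\lambda_z/b)}\ge\frac{n^2\varepsilon^2}{8k}.$$

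This is large when $n\ge Cn_*$, so Chebyshev's inequality completes the proof. ∎

### B.2. The Case $r\le24\sqrt a/\varepsilon$

Choose $\ell=\lceil C_1a/(\varepsilon^4r^2)\rceil$ groups uniformly without replacement. The two terms of $n_*$ ensure $\ell\le2k$ and $\ell\le2n$, respectively. Use the chosen groups as blocks, with $F_i=a$ and $V=\ell b^2/a\ge1$.

On the event of Lemma B.1, the sum of $N_i^2\varepsilon_i^2$ over the chosen groups has conditional mean at least $c\ell\varepsilon^2rb$. Its variance is at most $b^2$ times its mean. In the present range,

$$\frac{\ell\varepsilon^2rb}{b^2}\ge\frac{C_1a}{\varepsilon^2rb}\ge cC_1 .$$

So with high probability the sum is at least $c\ell\varepsilon^2rb\ge c\sqrt{C_1}\,a\sqrt V$.

The test rejects if $S>\sqrt{2C_0V/\alpha}$. It also stops and rejects if the total probe length is about to exceed $4\ell b^2/\alpha$. Proposition 3.1(1) gives level $\alpha$, and Proposition 3.1(2) gives the required power for large $C_1$. Probes never exceed length $a$, so the number of calls is always

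$$\lesssim\ell\,(b+a\wedge b^2)\lesssim m_* .$$

Now suppose only $R$ rounds are allowed. If $b^2\ge a$, draw all pairs and complete probes in one round. Otherwise let $g=(a/b^2)^{1/R}$. In the first round, draw all pairs and $\lceil b^2g\rceil$ terms of each probe. In round $j$, extend each unfinished probe to length $\lceil b^2g^j\rceil$.

A probe of required length $t$ then costs at most $2g(b^2+t)$ calls. The expected total under $\boldsymbol H_0$ is at most $6g\ell b^2$. Replacing the stopping bound by $12g\ell b^2/\alpha$ gives a test with $O(gm_*)$ calls.

### B.3. The Case $r>24\sqrt a/\varepsilon$

Here one round suffices. We have $B=2k$ and $b\le2r$. Treat groups of size less than $4$ as empty, and put $x_i=N_i\varepsilon_i$.

With high probability under $\boldsymbol H_1$, $\sum_{u\le n}\varepsilon_{Z_u}\ge n\varepsilon/2$. The discarded groups account for at most $3k\le n\varepsilon/8$ of this. Thus the average of the $x_i$ is at least $r\varepsilon/6$.

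For $j\ge0$ with $2^j\le24/\varepsilon$, let $w_j$ be the fraction of groups with $x_i\ge2^jr\varepsilon/12$. Then $\sum_j2^jw_j\ge1/2$, so some $j$ has $w_j\ge c2^{-5j/4}$. Call such a $j$ *good*.

We run one test for each $j$. Define

$$\ell_j=B\wedge\Big\lceil C_1^2\Big(2^{5j/4}+\frac a{\varepsilon^4r^2}\Big)\Big\rceil,\qquad e_j=2^{3j/4}\varepsilon^2,\qquad f_j=\frac{C_1^22^{j/8}a^2}{\ell_jr^2e_j^2}.$$

Since $n\ge Cn_*$, we have $\ell_j\ge C_1^2a/(\varepsilon^4r^2)$, and hence $f_j\le a$. Also $\ell_je_j^2\le CC_1^2$, because $2^j\le24/\varepsilon$ and $a/r^2\le\varepsilon^2$.

Choose $\ell_j$ groups uniformly without replacement. For a good $j$, with high probability at least $w_j\ell_j/2$ of them have $x_i\ge2^jr\varepsilon/12$. This is certain if $\ell_j=B$, and follows from Chebyshev's inequality otherwise. On this event the chosen groups satisfy

$$\sum_ix_i^2\ge c\ell_jr^2e_j=cC_12^{j/16}\,a\,r\sqrt{\ell_j/f_j}. \tag{B.1}$$

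The blocks are formed in one of two ways.

- If $f_j>r$, use $s_i=N_i$ and complete simulated probes with $F_i=\lceil f_j\rceil$. Put $Q_j=r\sqrt{\ell_j/f_j}\ge1$. Then $\sum s_i^2/F_i\le4Q_j^2$.
- If $f_j\le r$, put $\theta=\sqrt{f_j/(r\wedge a)}\le1$. Use $s_i=2\vee\lfloor\theta N_i/2\rfloor\ge\theta N_i/4$ observations of each nonempty group as the block. Use $F_i=a\wedge\lfloor N_i/2\rfloor$ of its other responses as the probe. Put $Q_j=\theta^2r\sqrt{\ell_j/f_j}\ge C_1/e_j$. Then
$$\sum_i\frac{s_i^2}{F_i}\le4\ell_j+\frac{C\ell_j\theta^2r^2}{r\wedge a}\le CQ_j^2 .$$

In both cases we can take $V_j=CQ_j^2$, and (B.1) gives $\sum s_i^2\varepsilon_i^2\ge cC_12^{j/16}a\sqrt{V_j}$.

Reject if, for some $j$, the statistic exceeds $\tau2^{j/16}\sqrt{V_j}$, where $\tau\ge1$ satisfies $C_0\tau^{-2}\sum_j2^{-j/8}\le\alpha$. A union bound gives level $\alpha$. Proposition 3.1(2), applied at a good $j$, gives the power for large $C_1$.

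The number of calls at index $j$ is at most a constant times

$$\ell_j+\ell_jf_j+\ell_jr\sqrt{\frac{f_j}{r\wedge a}}
\ \lesssim\ \ell_j+2^{-j/16}\bigg\{\frac{a^2}{r^2\varepsilon^4}+\Big(1+\frac{\sqrt a}{r\varepsilon^2}\Big)\frac a{\varepsilon^2\sqrt{r\wedge a}}\bigg\}.$$

The expression in braces is $O(m_*)$, because $r^2\ge a$ and $a^{3/2}/(r\sqrt{r\wedge a})\le a^2/r^2+a/r$. Finally, $r\ge1/\varepsilon$ gives

$$\sum_j\ell_j\lesssim\varepsilon^{-5/4}+\frac{a\log(1/\varepsilon)}{\varepsilon^4r^2}\lesssim m_* .$$

This completes the proof of both upper bounds. ∎

## Appendix C. Proofs of the Lower Bounds in Theorems 4.1 and 4.2

Appendix C.1 collects the tools, and Appendix C.2 proves the bound on $n$. Appendices C.3–C.5 prove the bound on $m$ for small, intermediate and large $r$. Appendix C.6 treats a limited number of rounds.

### C.1. Preliminaries

Fix an $(n,m)$-test. A majority vote among boundedly many parallel copies reduces both errors to $0.01$. This preserves the number of rounds and changes $n$, $m$ and $m_*$ by bounded factors. When bounding $m$ we may assume $1\le m\le(ka/\varepsilon)^C$.

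Put $A=\lfloor a/2\rfloor$, $\eta=128\varepsilon\le1/2$, and $\Lambda=\lceil C\log(ka/\varepsilon)\rceil$ with $C$ large. Write $x\lessapprox y$ for $x\le C\Lambda^Cy$, and $|\cdot|$ for the $\ell_1$ norm of a vector. We use $2A$ response symbols, arranged in $A$ *couples* whose members are labelled $+$ and $-$.

**Poisson counts.** Let $\rho=C_2r$ with $C_2$ large. If $\rho>1/8$, replace $\rho$ by $\rho\vee1$. In all cases $\rho\asymp r$.

Each construction below draws a model $p_z$ and an intensity vector $\mathbf x_z$, independently over $z$. We set $\pi_z\propto|\mathbf x_z|$ and $q_z=\mathbf x_z/|\mathbf x_z|$, and give the test independent Poisson counts with means $\mathbf x_z$. Write $\mathbb P_0$ and $\mathbb P_1$ for the null and alternative mixtures. They will have the following properties.

- Under both, $\sum_z|\mathbf x_z|\ge\rho k/2$ with probability at least $0.99$.
- Under $\mathbb P_0$, $\Delta=0$. Under $\mathbb P_1$, $\Delta\ge\varepsilon$ with probability at least $1/4$.

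The counts then supply $n$ independent observations except with probability $0.02$. In Appendix C.4 the calls can fail with a further probability $0.01$. Let the test accept upon any failure. Its rejection probabilities under the two mixtures differ by at least $0.2$. By Pinsker's inequality, the Kullback–Leibler divergence $\mathrm{KL}$ of the null transcript from the alternative transcript satisfies

$$\mathrm{KL}\ge0.08. \tag{C.1}$$

Adding information to the transcript preserves (C.1).

**Lemma C.1.** *Suppose the data consist of components that are independent under both mixtures, and the test decides, in finitely many steps, how far to observe each one. Let $L^{(i)}$ be the likelihood ratio $d\mathbb P_1/d\mathbb P_0$ of the observed part of component $i$. If all $L^{(i)}\ge1/2$, then*
$$\mathrm{KL}\le2\sum_i\mathbb E_0(L^{(i)}-1)^2 .$$
*If the likelihood ratio process of a component is square integrable, has paths of finite variation and starts at $L^{(i)}_0$, then*
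$$\mathbb E_0(L^{(i)}-1)^2=\mathbb E_0(L^{(i)}_0-1)^2+\mathbb E_0\sum(\text{observed jumps})^2 .$$

*Proof.* The decisions of the test cancel from the likelihood ratio of the transcript, which therefore equals $\prod_iL^{(i)}$. Given the other components and the randomness of the test, component $i$ is observed up to a bounded stopping time. Hence $\mathbb E_0L^{(i)}=1$, and

$$\mathrm{KL}=\sum_i\mathbb E_0[L^{(i)}-1-\log L^{(i)}].$$

Now use $x-1-\log x\le(x-1)^2/x$. The second claim holds because the quadratic variation of a martingale of finite variation is the sum of its squared jumps. ∎

**Lemma C.2.** *Let $\mathcal D\subset\{\mathbf x\ge0:|\mathbf x|\le4\}$ be compact, and let $\sigma'$ be a signed measure on $\mathcal D$ with total variation norm $\|\sigma'\|\le2$. Suppose $|\int f\,d\sigma'|\le\kappa\sup_{\mathcal D}|f|$ for all polynomials $f$ of degree at most $\Lambda$. Then there is a signed measure $\sigma$ on $\mathcal D$ with $\|\sigma\|\le\kappa$ that agrees with $\sigma'$ on these polynomials. The corresponding mixtures of product Poisson laws differ by at most $2^{-\Lambda}$ in $\ell_1$.*

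*Proof.* The Hahn–Banach and Riesz theorems give $\sigma$ with $\|\sigma\|\le\kappa\wedge2$. Expand the exponential in $e^{-|\mathbf x|}\mathbf x^v/v!$ and sum over count vectors $v$. Terms of degree at most $\Lambda$ cancel. The rest contribute at most $4\sum_{j>\Lambda}8^j/j!\le2^{-\Lambda}$. ∎

We need three more facts. Let $\zeta$ be a symmetric random variable in $[-1,1]$.

First, by the Markov inequality for polynomials, a polynomial $f$ of degree at most $\Lambda$ that is bounded by $1$ on a unit square has second partial derivatives at most $4\Lambda^4$ there. Hence

$$|\mathbb Ef(x_++t\zeta,\,x_--t\zeta)-f(x_+,x_-)|\le8\Lambda^4t^2, \tag{C.2}$$

provided each point of the segment involved lies in such a square.

Second, let $\Gamma$ be the expectation of a product of $N$ factors $1\pm\eta\zeta_i$, where each couple has its own independent copy of $\zeta$. Expanding the product shows that

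$$|\Gamma-1|\le\eta^22^N,\quad\text{and}\quad\Gamma=1\text{ if no couple occurs twice.} \tag{C.3}$$

Third, suppose each of $U_1,\dots,U_k$ is a sum of independent $[0,1]$-valued variables, with $\mathbb EU_z\le\mu$. Then $\mathbb Ee^{U_z}\le e^{2\mu}$, so

$$\mathbb E\max_zU_z\le2\mu+\log k. \tag{C.4}$$

### C.2. The Bound on the Sample Size

Let $\mathsf u$ be uniform on the $2A$ symbols. For independent uniform signs $\zeta_i$, let $\mathsf u^\zeta$ give masses $(1\pm\eta\zeta_i)/(2A)$ to couple $i$. Its total variation distance from $\mathsf u$ is $\eta/2$. As in [16], the $\chi^2$ divergence of $N$ draws from $\mathsf u^\zeta$, averaged over $\zeta$, from $N$ uniform draws is

$$\mathbb E(1+\eta^2\bar\zeta)^N-1\le\min\big\{e^{N^2\eta^4/(2A)}-1,\ 2^N\eta^4/A\big\}, \tag{C.5}$$

where $\bar\zeta$ is the average of the signs. It vanishes for $N\le1$.

Take $p_z=\mathsf u$ for all $z$, so that calls carry no information. With $\pi$ uniform and independent signs at each $z$, (C.5) applies to the joint law, which has $kA$ couples. This gives $n\gtrsim\sqrt{ka}/\varepsilon^2$. If $\rho>1/8$, then also $n\gtrsim k$. So $n\gtrsim k^{1/3}(\sqrt{ka}/\varepsilon^2)^{2/3}$, which is the second term of $n_*$.

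If $\rho\le1/8$, make each covariate *flat* with probability $\rho$, meaning $\mathbf x_z=\mathsf u$. Otherwise make it *rare*, meaning $\mathbf x_z=\rho\mathsf u$ under $\mathbb P_0$ and $\mathbf x_z=\rho\mathsf u^\zeta$ under $\mathbb P_1$.

Since $k\ge8C_2$ is large, at least $k/2$ covariates are rare with probability at least $0.99$. The expected total intensity is at most $8\rho k$. Hence $\Delta\ge\eta/64$ with $\mathbb P_1$-probability at least $0.49$.

By (C.5), the $\chi^2$ divergence at one covariate is at most

$$\sum_{N\ge2}\frac{(\rho^N/N!)^2}{\rho e^{-1}/N!}\cdot\frac{2^N\eta^4}A\lesssim\frac{\rho^3\eta^4}A .$$

Therefore $k\rho^3\eta^4/A\gtrsim1$, that is, $n\gtrsim k^{2/3}a^{1/3}/\varepsilon^{4/3}$.

### C.3. The Case $\rho\le1/8$

Here $m_*\asymp A/(\rho^2\eta^4)$. A covariate is rare with probability $1-3\rho$ and flat with probability $\rho$, as above, with $p_z=\mathsf u$ in both cases. There are two further types, each of probability $\rho$ and each with $p_z=q_z$.

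A *spiked* covariate has $\mathbf x_z$ equal to $\mathsf u$ plus intensity $1/2$ on both symbols of a uniformly chosen couple.

A *compensating* covariate is defined as follows. Let $\sigma'=(1-3\rho)(\mathbb E\delta_{\rho\mathsf u^\zeta}-\delta_{\rho\mathsf u})$ and $\mathcal D=\{\mathbf x\ge0:|\mathbf x|\le4\}$. Applying (C.2) to one couple at a time, Lemma C.2 gives a nonzero $\sigma$ of total mass zero with

$$\gamma:=\|\sigma\|/\rho\le2\Lambda^4\rho\eta^2/A .$$

If $\gamma>1/4$, then $m_*\lessapprox1$ and there is nothing to prove. Otherwise the compensating intensities are drawn from the measure $\rho|\sigma|/\|\sigma\|$ under $\mathbb P_0$, and from this measure minus $\sigma$ under $\mathbb P_1$.

The bounds on the total intensity and on $\Delta$ from Appendix C.2 still hold. By Lemma C.2, the laws of the real counts $v$ at one covariate differ by at most $2^{-\Lambda}$.

At the first call at $z$, reveal whether its type is spiked, compensating or neither. In the first two cases reveal $\mathbf x_z$ as well. This determines $p_z$, so the calls add nothing more. Let $L$ be the resulting likelihood ratio at $z$, and let $N=|v|$.

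For the spiked and compensating types, $|L-1|\le\gamma$. Otherwise $L=1$ unless some couple occurs twice in $v$. If one does, the null probability of being rare, given $v$ and that the type is rare or flat, is at most $e\rho^{N-1}$. So (C.3) gives

$$|L-1|\le e\rho^{N-1}\eta^22^N\le4e\rho\eta^2<1/2 .$$

For such $v$, comparison with a spike on the repeated couple gives

$$\mathbb P_0(\text{rare or flat}\mid v)\le\frac{2\rho(2A)^{-N}}{\rho A^{-1}e^{-2}\cdot\frac14(2A)^{-(N-2)}}=\frac{2e^2}A .$$

Thus $\mathbb E_0[(L-1)^2\mid v]\lessapprox\rho^2\eta^4/A$ for every $v$.

The decision to make a first call at $z$ depends on that covariate only through $v$, and at most $m$ covariates are called. The uncalled ones contribute at most $k2^{-\Lambda}$ to the sum in Lemma C.1. Now (C.1) yields $1\lessapprox m\rho^2\eta^4/A$, as required.

### C.4. The Case $1\le\rho\le A/4$

Put $\lambda=\rho/A\le1/4$. In this range

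$$m_*\asymp\frac{A^2}{\eta^4(A+\rho^2)}+\frac A{\eta^2\sqrt\rho}. \tag{C.6}$$

#### C.4.1. Simulation in continuous time

In both constructions below, the $kA$ couples are independent and identically distributed. A couple has simulator rates $\mathbf p=(p_+,p_-)$ and real intensities $\rho\mathbf q$, with $|\mathbf q|=|\mathbf p|$. The model $p_z$ is proportional to the rates at $z$. We will have

$$p_\pm\ge\frac1{2A},\qquad|\mathbf p|\le4,\qquad\mathbb E|\mathbf p|\le\frac4A .$$

Let $\zeta$ equal $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. For a pair of counts $v=(v_+,v_-)$, put

$$\Gamma(v)=\mathbb E(1+\eta\zeta)^{v_+}(1-\eta\zeta)^{v_-}\ge\tfrac12 .$$

Under $\mathbb P_1$, each couple will have $|\mathbf p-\mathbf q|=2\eta/A$ with probability at least $1/4$. Since $kA\ge4$, at least $kA/8$ couples do so with probability at least $1/2$. The total rate over all covariates is at most $16k$ with probability at least $3/4$. Hence $\Delta\ge\eta/128=\varepsilon$ with probability at least $1/4$.

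Attach to each symbol a Poisson process with its rate. A call at $z$ advances the clock of $z$ by $\Lambda$ and returns the first symbol to arrive in that window. The total rate at $z$ is at least $1$, so some window is empty with probability at most $me^{-\Lambda}\le0.01$. We put all arrivals in the transcript.

The final clock values $t_z$ satisfy $\sum_zt_z\le\Lambda m$. Applying (C.4) to the total rates at the $k$ covariates gives

$$\mathbb E_0[\text{number of observed arrivals}]\lessapprox m. \tag{C.7}$$

#### C.4.2. The first term in (C.6)

There are three kinds of couples.

- For each $h\in\{\rho,2\rho,4\rho,\dots\}$ with $h\le A$, a couple has *level $h$* with probability $h/(8A\Lambda)$. Then $\mathbf p=\mathbf q=(1,1)/h$.
- With probability $\lambda/4$ it is *compensating*, as described next.
- With the remaining probability $w\ge1/2$ it is *light*. Then $\mathbf p=(1,1)/A$. We take $\mathbf q=\mathbf p$ under $\mathbb P_0$, and $\mathbf q=(1+\eta\zeta,1-\eta\zeta)/A$ under $\mathbb P_1$.

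Apply Lemma C.2 and (C.2) on $[\lambda/2,2]^2$ to $\sigma'=w(\mathbb E\delta_{\lambda(1+\eta\zeta,1-\eta\zeta)}-\delta_{(\lambda,\lambda)})$. This gives a nonzero $\sigma$ of total mass zero with

$$\gamma:=4\|\sigma\|/\lambda\le32\Lambda^4\eta^2\lambda .$$

If $\gamma>1/4$, then $A^2/(\eta^4\rho^2)\lessapprox1$, and there is nothing to prove here or in Appendix C.6. Otherwise a compensating couple has $\mathbf p=\mathbf q=\mathbf x/\rho$. Here $\mathbf x$ is drawn from the measure $\lambda|\sigma|/(4\|\sigma\|)$ under $\mathbb P_0$, and from this measure minus $\sigma$ under $\mathbb P_1$.

Consider one couple, with real counts $v$ and first arrival time $T$. Put $T'=T\wedge(A/4)$, and reveal the type and rates of the couple when its clock reaches $T'$. At most $4\Lambda m/A$ clocks reach $A/4$. Together with (C.7), this shows that the expected number of revealed couples is $\lessapprox m$.

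From time $T'$ on, the likelihood ratio of the couple equals $\Gamma(v)$ if it is light, $1\pm\gamma$ if it is compensating, and $1$ otherwise. Before $T'$ it is the null conditional expectation of this value. It is therefore at least $1/2$, is square integrable, has finite variation, and jumps only at $T'$.

Let $\omega(v,t)=\mathbb P_0(\text{light}\mid v,T>t)$. The jump has size at most

$$2\gamma+|\Gamma(v)-1|\,\big|\mathbf 1\{\text{light}\}-\omega(v,T')\big|. \tag{C.8}$$

For $t\le A/4$, put $\theta_t=(\rho\vee t)/A\le1/4$, and choose the level $h$ with $h\le\rho\vee t<2h$. At this level, the likelihood of $(v,T>t)$ is proportional to

$$h^{-|v|}e^{-2(\rho+t)/h}\ge e^{-6}h^{-|v|}.$$

Comparing the light type with this level gives, for $|v|\ge2$,

$$\omega(v,t)\le C\Lambda\,\theta_t^{|v|-1},\qquad \mathbb P_0(\text{light}\mid v,T=t)\le C\Lambda\,\theta_t^{|v|}. \tag{C.9}$$

It follows that, for $|v|\ge2$,

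$$\mathbb E_0\big[(\mathbf 1\{\text{light}\}-\omega(v,T'))^2\mid v,T'\big]\lessapprox\theta_{T'}^{|v|}.$$

When $T'<A/4$ this uses both bounds in (C.9). When $T'=A/4$ it uses the first bound and $\theta_{T'}=1/4$. By (C.3), (C.8) and $4\theta_{T'}\le1$, the conditional mean square of the jump is

$$\lessapprox\gamma^2+\eta^4\theta_{T'}^2\mathbf 1\{|v|\ge2\}. \tag{C.10}$$

Whether the clock reaches $T'$ depends on this couple only through $(v,T')$. We may therefore use (C.10) for the observed jumps.

At time zero, (C.3) and (C.9) give $|L_0-1|\le C\Lambda$, while $\mathbb E_0|L_0-1|\le2^{-\Lambda}$. So the initial terms in Lemma C.1 contribute at most $CkA\Lambda2^{-\Lambda}\le0.01$.

Let $J_z(t)$ be the number of couples at $z$ with $|v|\ge2$ and $T\ge t$. Put

$$G(t)=\mathbb E_0\sum_zJ_z(t)\mathbf 1\{t_z\ge t\}.$$

Combine (C.1), Lemma C.1 and (C.10), grouping the values of $T'$ dyadically. This gives

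$$1\lessapprox\frac{\eta^4}{A^2}\Big(m\rho^2+\sum_{t=1,2,4,\ldots\le A/4}t^2G(t)\Big). \tag{C.11}$$

The variable $J_z(t)$ is binomial, with mean at most $A\,\mathbb E_0[\rho^2|\mathbf p|^2e^{-t|\mathbf p|}]\le4\rho^2/t$. At most $\Lambda m/t$ clocks reach $t$. Hence (C.4) gives

$$\mathbb E_0\max_zJ_z(t)\lessapprox1+\frac{\rho^2}t,\qquad G(t)\lessapprox\frac mt\Big(1+\frac{\rho^2}t\Big). \tag{C.12}$$

Substituting in (C.11) yields $1\lessapprox m\eta^4(A+\rho^2)/A^2$, which is the first term in (C.6).

#### C.4.3. The second term in (C.6)

Write $x=A/(\eta^2\sqrt\rho)$. If $x>\rho$, the first term in (C.6) is at least $\frac12\min\{A/\eta^4,x^2/\rho\}\ge x/2$. So we may assume $x\le\rho$. We may then also assume $\Lambda m\le\rho$, so that no clock exceeds $\rho$.

With probability $\lambda$, let a couple have $\mathbf p=\mathbf q=(1,1)/\rho$. Otherwise it is light, with $\mathbf q=(1,1)/A$. A light couple has $\mathbf p=\mathbf q$ under $\mathbb P_0$, and $\mathbf p=(1+\eta\zeta,1-\eta\zeta)/A$ under $\mathbb P_1$. No types are revealed.

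If a couple has arrival counts $u$ and real counts $v$, its likelihood ratio is $L=1+(\Gamma(u)-1)\omega$. Here $\omega\le e^4\lambda^{|u|+|v|-1}$ is the null posterior probability that it is light. By (C.3), $L=1$ when $|u|\le1$, and $|L-1|\lesssim\eta^2\lambda$ always.

Thus jumps occur only when an arrival hits a couple that was hit before. Each couple has rate at most $2/\rho$. By (C.7), the expected number of such arrivals is $\lessapprox m^2/\rho$. Lemma C.1 and (C.1) give

$$1\lessapprox\frac{\eta^4\lambda^2m^2}\rho=\frac{m^2}{x^2}.$$

### C.5. The Case $\rho>A/4$

Here $m_*\asymp A/(\rho\eta^4)+\sqrt A/\eta^2$. For the second term, take $q_z=\mathsf u$, and let all $p_z$ equal $\mathsf u$ or one common $\mathsf u^\zeta$. The real data and the choice of covariates are then irrelevant, and (C.5) gives $m\gtrsim\sqrt A/\eta^2$.

This also covers the first term unless $\eta^2\lambda\le1$, where $\lambda=\rho/A$. In that case let $\mathbf x_z=\rho\mathsf u^\zeta$, with independent uniform signs at each $z$. Take $p_z=\mathsf u^\zeta$ under $\mathbb P_0$ and $p_z=\mathsf u^{-\zeta}$ under $\mathbb P_1$. The real data have the same law in both cases, and $\Delta=\eta$ under $\mathbb P_1$.

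A call returns a uniformly distributed couple. Let $U$ and $V$ be the excess of $+$ over $-$ among the earlier calls and the real counts of that couple, respectively. Put $\kappa=\operatorname{artanh}\eta\le2\eta$. Under $\mathbb P_0$ and $\mathbb P_1$, the conditional probabilities of the label $+$ are

$$\tfrac12\{1+\eta\tanh(\kappa(U+V))\}\qquad\text{and}\qquad\tfrac12\{1+\eta\tanh(\kappa(U-V))\}.$$

They lie in $[1/4,3/4]$ and differ by at most $2\eta^2|V|$. The chain rule and Poisson tail bounds give

$$\mathrm{KL}\lesssim m\eta^4\,\mathbb E_0\max V^2\lessapprox m\eta^4(1+\lambda+\eta^2\lambda^2)\lesssim m\eta^4\lambda,$$

where the maximum is over all $kA$ couples. By (C.1), $A/(\rho\eta^4)\lessapprox m$. This completes the proof of Theorem 4.1. ∎

### C.6. Proof of the Lower Bound in Theorem 4.2

Since $n\ge k$, we have $\rho\ge1$. If $\rho^2>A/4$, then $m_{*,R}\asymp m_*$ and Theorem 4.1 applies. Otherwise we use the construction of Appendix C.4.2 and improve (C.12).

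We first show that, for $|v|\ge2$ and $\rho\le t'\le t\le A/4$,

$$\mathbb P_0(T\ge t\mid v,\,T\ge t')\lessapprox t'/t. \tag{C.13}$$

We may assume $t\ge2\Lambda t'$. A couple with $|\mathbf p|>\Lambda/t$ has no arrival between $t'$ and $t$ with probability at most $e^{-\Lambda/2}\le t'/t$. For the remaining couples, compare with the level $h\le t'<2h$, as in (C.9):

$$\mathbb P_0\big(|\mathbf p|\le\Lambda/t\mid v,\,T\ge t'\big)\le\frac{(\Lambda/t)^{|v|-1}\cdot4/A}{e^{-6}h^{1-|v|}/(8A\Lambda)}\le C\Lambda^2\,\frac{t'}t .$$

This proves (C.13).

Let $t_{z,j}$ be the clock of $z$ after round $j$. Define $G_j(t)$ as $G(t)$ with $t_{z,j}$ in place of $t_z$, so that $G_0=0$ and $G_R=G$. We claim that, for $1\le j\le R$,

$$G_j(t)\lessapprox\frac mt\Big(\frac{\rho^2}t\Big)^{1/j}\qquad\text{for }\rho^2\le t\le A/4. \tag{C.14}$$

Put $t'=t(\rho^2/t)^{1/j}\in[\rho^2,t]$. The event $\{t_{z,j}\ge t\}$ is contained in

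$$\{t_{z,j-1}\ge t'\}\ \cup\ \{t_{z,j-1}<t',\ t_{z,j}\ge t\}.$$

Both events are determined by the real counts, the other covariates, the randomness of the test, and what happens at $z$ before time $t'$. For the second event, this is because round $j$ is chosen before any of its outcomes is seen. Hence (C.13) applies conditionally on either event.

The second event holds for at most $\Lambda m/t$ covariates, and $\mathbb E_0\max_zJ_z(t')\lessapprox1$ by (C.12). Therefore

$$G_j(t)\lessapprox\frac{t'}t\Big(G_{j-1}(t')+\frac mt\Big).$$

For $j=1$ this is (C.14). For $j\ge2$, (C.14) follows by induction, since $(\rho^2/t')^{1/(j-1)}=(\rho^2/t)^{1/j}$.

Finally, in (C.11) use (C.12) for $t<\rho^2$ and (C.14) for $t\ge\rho^2$. This gives

$$1\lessapprox\frac{m\eta^4}{A^2}\Big\{\rho^2+A\Big(\frac{\rho^2}A\Big)^{1/R}\Big\}\lesssim\frac{m\eta^4}A\Big(\frac{\rho^2}A\Big)^{1/R}.$$

Since $m_*\asymp A/\eta^4$ in this range, we conclude that $m_{*,R}\lessapprox m$. ∎
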